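\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\z}{\zeta}
\renewcommand{\sp}[2]{\left( {#1} \mid {#2} \right)}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\abs}[1]{|{#1}|}
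\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\title[Local Passive Controllers versus Centralised Feedback]{Local Passive Controllers versus Centralised Linear Feedback for Networks of Port-Hamiltonian Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study impedance passive linear systems on Hilbert spaces whose ports are divided into finitely many groups. We show that independent passive controllers, one per group, can stabilise such a system exponentially if and only if some linear strategy does so while supplying only finite energy through each group. The strategy may be active and may use the whole state. We also give an exact formula for the optimal disturbance gain. The passive controllers are linear, time-invariant and in general infinite-dimensional. For port-Hamiltonian networks of mixed orders, the energy condition is automatic if first order edges separate the groups from each other and from all boundary dampers. On lattices and on trees of bounded degree, a decay estimate for the strategy which is uniform in the size of such a network yields one for the passive controllers. An example shows that separation by a second order edge is not enough.
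\end{abstract}

\maketitle

\section{Introduction}

Port-Hamiltonian modelling describes a physical system as a collection of components which exchange energy through ports. The matching design principle is \emph{control by interconnection} \cite{OSMM}: the controller is one more passive component, attached to a port. It needs no measurement of the state, and the closed loop is dissipative whatever the parameters of the plant are.

For partial differential equations on an interval, well-posedness in this framework goes back to \cite{LZM}. Sufficient conditions for exponential stability under static or finite-dimensional passive feedback were given in \cite{VZLM,AJ}. Augner \cite{Au} extended both to networks whose subsystems have different orders, such as strings coupled to beams, and showed that the structure of the network can be used to weaken the conditions on the damping.

These results start from a given controller. Here we ask how much is lost by the design principle itself. Suppose that a network can be stabilised by a central controller which knows the whole state, acts on all ports and may inject energy. Can it then be stabilised by passive controllers, each of which sees only its own ports? In finite dimensions static dampers suffice. In infinite dimensions they do not. For instance, a beam with a tip mass can be stabilised exponentially by higher order feedback \cite{CM}, whereas finite-dimensional passive controllers acting on a tip body fail to achieve this \cite{MA}.

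We show that the only obstruction is energy. Let a linear control strategy $V$ have $L_2$-gain $\gamma(V)$ from a disturbance $g$ to the state. Assume that the energy which it supplies through the $j$-th group of ports never exceeds $c_j(V)\norm{g}_{L_2}^2$, and put $c(V)=\sum_j c_j(V)$. Our main result, Theorem \ref{thm:main}, states that the infimum $\Gamma_*$ of the gains of exponentially stabilising local passive controllers is
\begin{equation}\label{eq:main}
 \Gamma_*=\inf_V\Big(\sqrt{c(V)}+\sqrt{c(V)+\gamma(V)}\Big)^2 .
\end{equation}
In particular, such controllers exist precisely when some strategy has $c(V)<\infty$. The plant may be any impedance passive system in the sense of Definition \ref{def:passive}. Its transfer function need not be bounded, and the controls need not be square integrable. The controllers which we construct are abstract passive systems. They cannot in general be finite-dimensional, and we do not claim that they are finite networks.

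For networks, the energy condition can be read off from the graph, and here the orders of the edges matter. Delete all first order edges and call the remaining components \emph{clusters}. If no cluster with ports contains a boundary damper, then every linear strategy has finite supply. Hence one passive controller per cluster can replace any stabilising linear feedback. The Hamiltonian densities need only be measurable, bounded and uniformly positive.

The paper is organised as follows. Section \ref{sec:prelim} introduces passive systems, local controllers and strategies. Section \ref{sec:previous} gives examples and discusses earlier work. Sections \ref{sec:gain}, \ref{sec:networks} and \ref{sec:large} contain the main results: formula \eqref{eq:main}, the theorem on clusters, and decay rates which do not depend on the size of the network. In Section \ref{sec:applications} we show that a cluster cannot in general be divided between two controllers and that the restriction on dampers is needed, and we treat a chain of arbitrary length. Section \ref{sec:conclusion} lists open problems. One construction is deferred to an appendix.

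\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and semigroups}
All spaces are Hilbert spaces over $\K=\R$ or $\C$, and $\sp{\cdot}{\cdot}$ is linear in the first argument. If $\K=\R$, all controllers are constructed over $\R$, while resolvents and Laplace transforms refer to the complexification. The quadratic inequalities below pass to the complexification by adding the inequalities for real and imaginary parts.

By the Lumer--Phillips Theorem, a dissipative operator $A$ on a Hilbert space generates a contraction semigroup if $I-A$ is surjective. Its domain is then automatically dense \cite[Corollary II.3.20]{EN}. We use the following quantitative form of the Gearhart--Pr\"uss--Huang Theorem.

\begin{theorem}[Wei \cite{Wei}]\label{thm:wei}
Let $A$ generate a contraction semigroup $(T(t))_{t\ge0}$ on a Hilbert space. If $\ii\R\subseteq\rho(A)$ and $\norm{(\ii\beta-A)^{-1}}\le r$ for all $\beta\in\R$, then $\norm{T(t)}\le\ee^{\pi/2-t/r}$ for all $t\ge0$.
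\end{theorem}

\subsection{Basic definitions}
As in the theory of Dirac structures \cite{KZSB}, we identify a system with the set of admissible values of its state $x$, the rate of change $\dot x$, the input $u$ and the output $y$.

\begin{definition}[Passive system, plant]\label{def:passive}
A \emph{passive system} with state space $X$ and port space $U$ is a subspace $\fS\subseteq X\times X\times U\times U$ such that
\begin{enumerate}
\item[(S1)] the dissipation $d:=\Re\sp{u}{y}-\Re\sp{\dot x}{x}$ is non-negative for all $(x,\dot x,u,y)\in\fS$,
\item[(S2)] $(x,\dot x,u,y)\mapsto(x-\dot x,u+y)$ maps $\fS$ onto $X\times U$,
\item[(S3)] $(0,\dot x,0,0)\in\fS$ only if $\dot x=0$.
\end{enumerate}
We call $\fS$ a \emph{plant} if, in addition,
\begin{enumerate}
\item[(S4)] $\norm{u}+\norm{y}\le C(\norm{x}+\norm{\dot x})$ on $\fS$ for some $C>0$.
\end{enumerate}
\end{definition}

Condition (S1) is impedance passivity, (S2) says that there are not too many boundary conditions, and (S4) is a trace estimate. We have
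\begin{equation}\label{eq:cayley}
 \norm{x-\dot x}^2+\norm{u+y}^2-\norm{x+\dot x}^2-\norm{u-y}^2=4d .
\end{equation}
So (S1) and (S2) mean that $(x-\dot x,u+y)\mapsto(x+\dot x,u-y)$ is an everywhere defined contraction on $X\times U$. In particular $\fS$ is closed. For a plant, (S4) shows that
\[
 \fA:=\{(x,\dot x):\ (x,\dot x,u,y)\in\fS\text{ for some }u,y\}
\]
is closed, and that the port values $u,y$ are bounded linear functions of $(x,\dot x)\in\fA$.

From now on $\fS$ is a plant, and its ports are divided into groups, $U=U_1\oplus\dots\oplus U_p$ (orthogonal sum).

\begin{definition}[Local passive controllers]
A family of \emph{local passive controllers} consists of passive systems $\fS_j$ with state spaces $X_j$ and port spaces $U_j$, $j=1,\dots,p$. The \emph{closed loop} $\hat A$ on $\hat X=X\times X_1\times\dots\times X_p$ is the set of pairs $\big((x,x_1,\dots,x_p),(\dot x,\dot x_1,\dots,\dot x_p)\big)$ for which there are $u,y\in U$ with
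\[
 (x,\dot x,u,y)\in\fS,\qquad (x_j,\dot x_j,y_j,-u_j)\in\fS_j\quad(j=1,\dots,p).
\]
\end{definition}

This is the standard feedback interconnection. The controllers do not communicate with each other.

\begin{lemma}\label{lem:generation}
If $\hat A$ is the graph of an operator, then this operator generates a contraction semigroup $(\hat T(t))_{t\ge0}$.
\end{lemma}

\begin{proof}
Adding the inequalities (S1) shows that $\hat A$ is dissipative. Let $\mathsf D$ be the map $u+y\mapsto u-y$ on the elements of $\fS$ with $x=\dot x$. For these, \eqref{eq:cayley} and (S4) give
\[
 \norm{u+y}^2-\norm{u-y}^2\ge4\norm{x}^2\ge C^{-2}\norm{u+y}^2,
\]
so $\norm{\mathsf D}<1$. The corresponding map $\mathsf D_c$ for the direct sum of the controllers is a contraction. By (S2), solving $(I-\hat A)\hat x=\hat f$ amounts to solving
\[
 u-y=\mathsf D(u+y)+b,\qquad u+y=-\mathsf D_c(u-y)+b_c,
\]
where $b,b_c\in U$ are determined by $\hat f$. This is possible because $I+\mathsf D_c\mathsf D$ is invertible.
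\end{proof}

Let $\Pi:\hat X\to X$ be the projection onto the plant state. In the situation of Lemma \ref{lem:generation} we write
\[
 R(\lambda)=\Pi(\lambda-\hat A)^{-1}\Pi^*,\qquad\Re\lambda>0 .
\]
The controllers \emph{stabilise} the plant if $\hat A$ is an operator and $\hat T$ is uniformly exponentially stable. Thus the states of the controllers have to decay as well. Their \emph{gain} is $\sup_{\Re\lambda>0}\norm{R(\lambda)}$. We denote by $\Gamma_*$ the infimum of the gains of all stabilising families, with $\inf\emptyset=\infty$.

Next we describe the competitors. A \emph{mild trajectory} is a continuous function $x:\R_+\to X$ with $\big(\int_0^tx(s)\dd s,\,x(t)-x(0)\big)\in\fA$ for all $t\ge0$.

\begin{definition}[Strategy]
A (stabilising linear) \emph{strategy} is a strongly continuous map $V:\R_+\to\B(X)$ such that $V(0)=I$, every orbit $V(\cdot)x_0$ is a mild trajectory, and $\norm{V(t)}\le M\ee^{-\omega t}$ for some $M,\omega>0$.
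\end{definition}

For a strategy $V$ and $f\in L_2(\R_+;X)$ put $Wf=\int_0^\infty V(s)f(s)\dd s$. Let $\widetilde V$ be the Laplace transform of $V$, and set
\[
 \gamma(V)=\sup_{\Re\lambda>0}\norm{\widetilde V(\lambda)}\le\frac M\omega,\qquad \nu(V)=\norm{W}\le\frac{M}{\sqrt{2\omega}} .
\]

\begin{lemma}\label{lem:history}
For every $f\in H^1(\R_+;X)$ we have $(Wf,\,-Wf'-f(0))\in\fA$.
\end{lemma}

\begin{proof}
Let $f$ be of class $C^1$ with bounded support. For each $t$, the pair $\big(\int_0^tV(s)f'(t)\dd s,\,(V(t)-I)f'(t)\big)$ lies in $\fA$. By Fubini's Theorem its integral over $t\in\R_+$ is $(-Wf,\,Wf'+f(0))$. Since $\fA$ is closed, the claim follows for such $f$, and then for all $f$ by density.
\end{proof}

We denote the port values of this pair by $u[f]$ and $y[f]$. They depend continuously on $f\in H^1(\R_+;X)$.

Let $g\in C^1(\R_+;X)$ with $g(0)=0$ be a disturbance, extended by zero to negative times. The response of the strategy to $g$ is $x(t)=\int_0^tV(t-s)g(s)\dd s$. Applying Lemma \ref{lem:history} to the history $f=g(t-\cdot)$ gives continuous port signals $u,y$ with $(x(t),\dot x(t)-g(t),u(t),y(t))\in\fS$. By Plancherel's Theorem and causality,
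\begin{equation}\label{eq:gains}
 \norm{x}_{L_2(0,t)}\le\gamma(V)\norm{g}_{L_2(0,t)},\qquad\norm{x(t)}\le\nu(V)\norm{g}_{L_2(0,t)} .
\end{equation}

\begin{definition}[Supply]
The \emph{supply} $c_j(V)$ through the $j$-th group is the least $c\in[0,\infty]$ such that
\[
 \int_0^t\Re\sp{u_j(s)}{y_j(s)}\dd s\le c\int_0^t\norm{g(s)}^2\dd s
\]
for all such $g$ and all $t\ge0$. We put $c(V)=\sum_jc_j(V)$.
\end{definition}

Only the net work of the actuators is measured here. No bound on the size of $u$ or $y$ is involved.

\section{Examples and Previous Results}\label{sec:previous}

\begin{example}[Linear feedback]
Let $F$ generate an exponentially stable semigroup $S$ on $X\times X_c$, and let $(\Pi z,\Pi Fz)\in\fA$ for all $z\in D(F)$. Then $V(t)=\Pi S(t)\Pi^*$ is a strategy. This covers static and dynamic, bounded and unbounded feedback of the state or of the output, whenever the closed loop is an exponentially stable semigroup on such a product space.
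\end{example}

\begin{example}[Time-varying and open-loop control]\label{exa:open}
Let $V$ be strongly continuous on $[0,\tau]$, with $V(0)=I$, $\norm{V(\tau)}<1$ and with mild trajectories as orbits. Then $V(t+n\tau):=V(t)V(\tau)^n$ extends it to a strategy. So every linear procedure which reduces the energy by a fixed factor in a fixed time yields a strategy. In particular, suppose that every state can be steered to zero in time $\tau$ by an input from a Hilbert space, and that the trajectory in $C([0,\tau];X)$ depends linearly and boundedly on the initial state and the input. Then the null controls of minimal norm yield a strategy.
\end{example}

\begin{example}[Local passive controllers]\label{exa:passive}
If local passive controllers stabilise the plant with gain $\Gamma$, then $V(t)=\Pi\hat T(t)\Pi^*$ is a strategy with $\gamma(V)=\Gamma$ and $c(V)=0$.
\end{example}

\begin{proof}
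Only the supply needs a comment. The function $\hat x(t)=\int_0^t\hat T(t-s)\Pi^*g(s)\dd s$ is a classical solution of $\dot{\hat x}=\hat A\hat x+\Pi^*g$ with $\hat x(0)=0$. By (S4) its port signals are those of the strategy. Passivity of $\fS_j$ gives $\int_0^t\Re\sp{u_j}{y_j}\dd s\le-\frac12\norm{x_j(t)}^2\le0$.
\end{proof}

The closest earlier results deduce stability under the damper $u=-\kappa y$ from exact controllability or observability. For conservative systems this is due to Haraux \cite{Ha} if the control operator is bounded, and to Ammari and Tucsnak \cite{AT} if the transfer function is bounded on a vertical line. Curtain and Weiss \cite{CW} treated well-posed systems with bounded internal damping. In all these cases the port signals are square integrable. For $p=1$, Corollary \ref{cor:one} below needs no hypothesis of this kind, at the price of a dynamic controller.

Stability criteria for \emph{given} passive closed loops can be found in \cite{VZLM,AJ,Au,Pa,TW}. Observer-based controllers for boundary control systems, which are centralised and are not required to be passive, are constructed in \cite{FP} from a state feedback and an output injection. Decentralised stabilisation of finite-dimensional systems was characterised in \cite{WD}, and the spatial localisation of optimal controllers on lattices was studied in \cite{BPD}. We are not aware of an earlier version of \eqref{eq:main}, even in finite dimensions.

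The role of a finite energy budget is familiar from nonlinear control, both as the dissipation obstacle \cite{OSMM} and in the use of energy storage to implement a given control law passively \cite{DS}. Such implementations are nonlinear and retain the measurements of the original law. Our controllers are linear and do not use these measurements. Their construction combines two classical ideas: a storage function defined by past supply, as in Willems \cite{Wi}, and the extension of a partially defined contraction, as in Phillips \cite{Ph}. In terms of transfer functions it corresponds to Leech's factorisation theorem \cite{Le}.

\section{The Optimal Gain of Local Passive Controllers}\label{sec:gain}

\begin{theorem}[Optimal gain]\label{thm:main}
Let $\fS$ be a plant with port groups $U_1,\dots,U_p$. Then
\[
 \Gamma_*=\inf_V\Big(\sqrt{c(V)}+\sqrt{c(V)+\gamma(V)}\Big)^2,
\]
where $V$ runs through all strategies. In particular, local passive controllers can stabilise $\fS$ if and only if there is a strategy with finite supply through every group. In that case, for each $\Gamma>\Gamma_*$ there are local passive controllers with
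\begin{equation}\label{eq:decay}
 \norm{\hat T(t)}\le\ee^{\pi/2-t/(6\Gamma)},\qquad t\ge0 .
\end{equation}
\end{theorem}

The proof has three steps. We first build local controllers with an auxiliary input, which reproduce the strategy if they are told the disturbance through that input. We then show that, by passivity, little is lost when the auxiliary input is set to zero. Finally we damp the states of the controllers.

\begin{lemma}[Construction of the controllers]\label{lem:construction}
Let $V$ be a strategy and $c_j(V)<c_j<\infty$ for $j=1,\dots,p$. There are Hilbert spaces $X_j$, equal to $L_2(\R_+;X)$ with equivalent norms, and subspaces $\fR_j\subseteq X_j^2\times U_j^2\times X$ with the following properties.
\begin{enumerate}
\item Every $(z,\dot z,u_c,y_c,a)\in\fR_j$ satisfies
\begin{equation}\label{eq:aux}
 \Re\sp{\dot z}{z}_{X_j}\le\Re\sp{u_c}{y_c}+c_j\norm{a}^2 .
\end{equation}
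\item $(f,-f',y_j[f],-u_j[f],f(0))\in\fR_j$ for all $f\in H^1(\R_+;X)$.
\item The sets $\fS_j=\{(z,\dot z,u_c,y_c):(z,\dot z,u_c,y_c,0)\in\fR_j\}$ are passive systems, and their closed loop with $\fS$ is an operator.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in H^1(\R_+;X)$ write $f^r=f(\cdot+r)$ and
\[
 s_j[f]=\Re\sp{u_j[f]}{y_j[f]},\qquad\Lambda_j(f)=\int_0^\infty s_j[f^r]\dd r .
\]
By (S4), $\abs{s_j[f^r]}$ is at most a constant times $\norm{Wf^r}^2+\norm{W(f')^r}^2+\norm{f(r)}^2$. Young's inequality therefore shows that $\Lambda_j$ is a continuous quadratic form on $H^1(\R_+;X)$.

Let $f$ be of class $C^1$ and vanish on $[t,\infty)$, and consider the disturbance $g(s)=f(t-s)$ on $[0,t]$. Its history at time $t-r$ is $f^r$. So $\Lambda_j(f)$ is the energy supplied through the $j$-th group up to time $t$. The definition of the supply, (S1) and \eqref{eq:gains} give
\[
 \Lambda_j(f)\le c_j(V)\norm{f}_{L_2}^2,\qquad
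 \sum_j\Lambda_j(f)\ge\int_0^t\Re\sp{\dot x-g}{x}\dd s\ge-\gamma(V)\norm{f}_{L_2}^2 .
\]
Together these bound each $\Lambda_j$ from both sides. By density, $\Lambda_j$ extends from $H^1(\R_+;X)$ to a bounded quadratic form on $L_2(\R_+;X)$, and
\[
 \norm{f}_{X_j}^2:=2c_j\norm{f}_{L_2}^2-2\Lambda_j(f)
\]
defines an equivalent Hilbert norm. For $f\in H^1(\R_+;X)$ we have
\[
 \tfrac12\norm{f^r}_{X_j}^2=\int_r^\infty\big(c_j\norm{f(s)}^2-s_j[f^s]\big)\dd s .
\]
The map $r\mapsto f^r$ is differentiable in $L_2$ and continuous in $H^1$. Differentiating at $r=0$ we obtain
\begin{equation}\label{eq:balance}
 \Re\sp{-f'}{f}_{X_j}=-s_j[f]+c_j\norm{f(0)}^2 .
\end{equation}

Let $\fR_j^0$ be the set of the quintuples in (2). It is a closed subspace, because the first two entries control the $H^1$-norm of $f$. By \eqref{eq:balance}, equality holds in \eqref{eq:aux} on $\fR_j^0$. In view of \eqref{eq:cayley}, the assignment
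\[
 (z-\dot z,\ u_c+y_c,\ 2\sqrt{c_j}\,a)\longmapsto(z+\dot z,\ u_c-y_c),\qquad(z,\dot z,u_c,y_c,a)\in\fR_j^0,
\]
is an isometry from a closed subspace of $X_j\times U_j\times X$ into $X_j\times U_j$. Extend it by zero on the orthogonal complement. Let $\fR_j$ be the graph of this contraction, written in the variables $(z,\dot z,u_c,y_c,a)$. Then (1) and (2) hold, and $\fS_j$ satisfies (S1) and (S2). Moreover, equality holds in \eqref{eq:aux} \emph{only} on $\fR_j^0$. Consequently,
\begin{equation}\label{eq:nondeg}
 (0,\dot z,u_c,y_c)\in\fS_j\ \text{ and }\ \Re\sp{u_c}{y_c}=0\quad\Longrightarrow\quad\dot z=0,\ u_c=y_c=0,
\end{equation}
since such an element comes from $f=0$. This contains (S3).

Finally, consider an element of the closed loop in which all states are zero. Passivity of the controllers gives $\Re\sp{u_j}{y_j}\le0$ for each $j$, and passivity of the plant gives $\sum_j\Re\sp{u_j}{y_j}\ge0$. So all these numbers vanish. By \eqref{eq:nondeg}, $\dot x_j=0$ for all $j$ and $u=y=0$. Then (S3) for the plant gives $\dot x=0$. Hence $\hat A$ is an operator.
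\end{proof}

Fix these controllers and $\lambda$ with $\Re\lambda>0$. An \emph{assisted response} to $g\in X$ is a collection $x,u,y,(x_j),(a_j)$ with
\[
 (x,\lambda x-g,u,y)\in\fS,\qquad(x_j,\lambda x_j,y_j,-u_j,a_j)\in\fR_j\quad(j=1,\dots,p).
\]
Assisted responses can be added. Summing (S1) and \eqref{eq:aux} and dropping the terms with $\Re\lambda$, we see that each of them satisfies
\begin{equation}\label{eq:assisted}
 -\Re\sp{g}{x}\le\sum_jc_j\norm{a_j}^2 .
\end{equation}
Two responses to $g$ are at hand. The closed loop provides one with $x=R(\lambda)g$ and all $a_j=0$. Lemmas \ref{lem:history} and \ref{lem:construction}(2), applied to $f(s)=\ee^{-\lambda s}g$, provide one with
\begin{equation}\label{eq:oracle}
 x=\widetilde V(\lambda)g,\qquad x_j=f,\qquad a_j=g\quad(j=1,\dots,p).
\end{equation}

\begin{lemma}[Removal of the auxiliary inputs]\label{lem:removal}
Suppose that every $g\in X$ has an assisted response with $\norm{x}\le\gamma\norm{g}$ and $\sum_jc_j\norm{a_j}^2\le c\norm{g}^2$. Then
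\[
 \norm{R(\lambda)}\le\big(\sqrt c+\sqrt{c+\gamma}\big)^2\le2\gamma+4c .
\]
\end{lemma}

\begin{proof}
Let $r=\norm{R(\lambda)}$, which is finite and may be assumed positive. Take such a response to $g$ and put $\xi=x-R(\lambda)g$. For $h\in X$, add to it the closed-loop response to $h-g$. The sum is an assisted response to $h$ with plant state $\xi+R(\lambda)h$ and with the same $a_j$. By \eqref{eq:assisted},
\[
 -\Re\sp{h}{\xi}\le r\norm{h}^2+c\norm{g}^2 .
\]
The choice $h=-\xi/(2r)$ gives $\norm{\xi}^2\le4cr\norm{g}^2$. Therefore $\norm{R(\lambda)g}\le(\gamma+2\sqrt{cr})\norm{g}$ for all $g$, that is, $r\le\gamma+2\sqrt{cr}$. Solving for $\sqrt r$ gives the first inequality. The second is elementary.
\end{proof}

\begin{lemma}[Damping the controllers]\label{lem:damping}
Let $\fS_j$ be local passive controllers whose closed loop is an operator, with $\norm{R(\lambda)}\le\Gamma$ for all $\Re\lambda>0$. For $0<\alpha<1/\Gamma$, the sets
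\[
 \fS_j^\alpha=\{(z,\dot z-\alpha z,u_c,y_c):(z,\dot z,u_c,y_c)\in\fS_j\}
\]
are passive systems which stabilise $\fS$ with gain at most $\Gamma/(1-\alpha\Gamma)$. For $\alpha=1/(2\Gamma)$ their closed loop satisfies \eqref{eq:decay}.
\end{lemma}

\begin{proof}
Conditions (S1) and (S3) are clear. For (S2) we need an element of $\fS_j$ with $z-\dot z=f-\alpha z$, where $f$ and $u_c+y_c$ are prescribed. For fixed $u_c+y_c$, the state $z$ is a $1$-Lipschitz function of $z-\dot z$ by \eqref{eq:cayley}. So the contraction principle gives (S2) for $\alpha<1$, and larger $\alpha$ are reached in finitely many steps.

The new closed loop is the operator $\hat A_\alpha=\hat A-\alpha+\alpha\Pi^*\Pi$. Let $\Re\lambda\ge0$ and $G=(\lambda+\alpha-\hat A)^{-1}$, so that $\norm{G}\le1/\alpha$ and $\Pi G\Pi^*=R(\lambda+\alpha)$. Since $\alpha\Gamma<1$, the inverse
\[
 (\lambda-\hat A_\alpha)^{-1}=G+\alpha G\Pi^*\big(I-\alpha R(\lambda+\alpha)\big)^{-1}\Pi G
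\]
exists and has norm at most $\alpha^{-1}\big(1+(1-\alpha\Gamma)^{-1}\big)$. This equals $6\Gamma$ for $\alpha=1/(2\Gamma)$. Theorem \ref{thm:wei} gives exponential stability and \eqref{eq:decay}. The compression of the resolvent to $X$ is $R(\lambda+\alpha)(I-\alpha R(\lambda+\alpha))^{-1}$, which gives the bound on the gain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Example \ref{exa:passive}, the infimum is at most $\Gamma_*$. Conversely, let $V$ be a strategy with $c(V)<\infty$, and construct controllers by Lemma \ref{lem:construction}. By \eqref{eq:oracle}, Lemma \ref{lem:removal} applies for every $\lambda$, with $\gamma=\gamma(V)$ and $c=\sum_jc_j$. Apply Lemma \ref{lem:damping}, and let $\alpha\to0$ and $c_j\to c_j(V)$. This gives $\Gamma_*\le(\sqrt{c(V)}+\sqrt{c(V)+\gamma(V)})^2$. For \eqref{eq:decay}, apply Lemma \ref{lem:damping} to a stabilising family with gain at most $\Gamma$.
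\end{proof}

\begin{example}[The function in \eqref{eq:main} cannot be lowered]
Let $\delta>0$, $X=U=\R$, and consider the plant $\dot x=-\delta x+u$, $y=u/(4\delta)$. Its dissipation is $(u-2\delta x)^2/(4\delta)$. A passive controller which starts at rest cannot supply energy, so it must keep $u=0$. Hence $\Gamma_*=1/\delta$. For $0<\gamma\le1/\delta$, the strategy $V(t)=\ee^{-t/\gamma}$ has $u=(\delta-1/\gamma)x$, gain $\gamma$ and supply $c=(1-\delta\gamma)^2/(4\delta)$. Thus $(\sqrt c+\sqrt{c+\gamma})^2=\Gamma_*$, and every pair $c\ge0$, $\gamma>0$ occurs for a suitable $\delta$.
\end{example}

The supply is finite for \emph{every} strategy if each group of ports has a local energy balance.

\begin{lemma}\label{lem:local}
Suppose that there are $\kappa\ge0$ and a self-adjoint operator $0\le\chi_j\le I$ on $X$ with
\begin{equation}\label{eq:local}
 \Re\sp{u_j}{y_j}\le\Re\sp{\dot x}{\chi_jx}+\kappa\norm{x}^2,\qquad(x,\dot x,u,y)\in\fS .
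\end{equation}
Then every strategy satisfies $c_j(V)\le\frac12\nu(V)^2+\gamma(V)+\kappa\gamma(V)^2$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:local} to $(x,\dot x-g,u,y)$ and integrate. The supplied energy is at most $\frac12\norm{x(t)}^2+\int_0^t(\norm{g}\norm{x}+\kappa\norm{x}^2)\dd s$. Now use \eqref{eq:gains}.
\end{proof}

Taking $\chi_1=I$ we obtain the following.

\begin{corollary}[One controller]\label{cor:one}
Let $p=1$, and let the plant have bounded dissipation, $d\le\kappa\norm{x}^2$. A passive controller can stabilise it if and only if there is a strategy. Every strategy gives
\[
 \Gamma_*\le6\gamma(V)+2\nu(V)^2+4\kappa\gamma(V)^2 .
\]
In particular, if $d=0$ and $\norm{V(t)}\le M\ee^{-\omega t}$, then $\Gamma_*\le(6M+M^2)/\omega$.
\end{corollary}

\section{Port-Hamiltonian Networks: One Controller per Cluster}\label{sec:networks}

We now consider networks as in \cite{Au}, recording in a graph which subsystems are coupled. Take a finite graph whose edges are copies of $[0,1]$. Loops and multiple edges are allowed. Each edge $e$ carries a port-Hamiltonian operator of order $N_e\ge1$,
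\[
 \fA^ex^e=\sum_{k=0}^{N_e}P_k^e\frac{\dd^k}{\dd\z^k}(\H^ex^e),\qquad\H^ex^e\in H^{N_e}(0,1;\K^{d_e}).
\]
The density $\H^e$ is Hermitian, measurable, bounded and uniformly positive. For $k\ge1$ the matrices $P_k^e$ are constant with $(P_k^e)^*=(-1)^{k+1}P_k^e$, and $P^e_{N_e}$ is invertible. The matrix function $P_0^e$ is bounded and measurable with $P_0^e+(P_0^e)^*\le0$. The space $X^e=L_2(0,1;\K^{d_e})$ has the energy inner product $\sp{\H^e\cdot}{\cdot}_{L_2}$. Integration by parts gives
\[
 \Re\sp{\fA^ex^e}{x^e}_{X^e}=\Phi_0^e+\Phi_1^e+\Re\sp{P_0^e\H^ex^e}{\H^ex^e}_{L_2}.
\]
Here $\Phi_i^e$, the power entering at the end $i$, is a quadratic form in the Cauchy data of $\H^ex^e$ at that end. For $N_e=1$ we have $\Phi_i^e=\frac12(-1)^{i+1}\sp{P_1^e\H^ex^e}{\H^ex^e}(i)$.

Each vertex $v$ has a finite-dimensional state space $X^v$ and a finite-dimensional port space $U^v$. Either may be trivial. The vertex imposes linear relations on $x^v,\dot x^v,u^v,y^v$ and the Cauchy data at the adjacent ends. We require that these relations make its loss non-negative:
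\[
 d^v:=\Re\sp{u^v}{y^v}-\Re\sp{\dot x^v}{x^v}-\sum_{(e,i)\text{ at }v}\Phi_i^e\ \ge0 .
\]
Let $X$ be the product of all $X^e$ and $X^v$, and let $U$ be the product of all $U^v$. Let $\fS$ consist of all $(x,\dot x,u,y)$ which satisfy $\dot x^e=\fA^ex^e$ and the vertex relations. Then (S1) holds. We call $\fS$ a \emph{network of port-Hamiltonian type} if it is a plant.

\begin{remark}\label{rem:count}
Suppose that $u$, $y$ and all $\dot x^v$ are functions of the Cauchy data and the vertex states, as for the hybrid systems of \cite{Au}. Then (S3) is clear, and (S4) follows from the trace theorem. For (S2), solving the differential equations on the edges leaves a finite linear system. Its homogeneous version has only the trivial solution, since $x=\dot x$ and $u=-y$ imply $\norm{x}^2+\norm{y}^2\le0$. So (S2) holds whenever this system is square.
\end{remark}

\begin{definition}[Cluster]
A \emph{cluster} is a connected component of the graph which remains after deleting all edges of order one. We number the clusters which have ports by $j=1,\dots,p$, and let $U_j$ be the product of the spaces $U^v$ in the $j$-th cluster.
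\end{definition}

If all edges have order one, every vertex is a cluster of its own.

\begin{assumption}\label{ass:loss}
There is $\kappa_0\ge0$ such that $d^v\le\kappa_0\norm{x^v}^2$ at every vertex of every cluster which has ports.
\end{assumption}

Thus these vertices are lossless up to the damping of lumped states, such as a dashpot acting on a mass. There is no restriction on the other clusters or on distributed damping. We enlarge $\kappa_0$ so that also $-\Re\sp{P_0^e\H^e\xi}{\H^e\xi}\le\kappa_0\sp{\H^e\xi}{\xi}$ for all $\xi$, almost everywhere on every edge. Let
\[
 \sigma=\max_{e:\,N_e=1}\norm{(\H^e)^{1/2}P_1^e(\H^e)^{1/2}}_{L_\infty}
\]
be the largest speed of propagation on the first order edges, with $\sigma=0$ if there are none. For a strategy $V$ put
\[
 c_0(V)=\tfrac12\nu(V)^2+\gamma(V)+\big(\kappa_0+\tfrac\sigma2\big)\gamma(V)^2 .
\]

\begin{theorem}[Stabilisation of networks]\label{thm:network}
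For a network of port-Hamiltonian type satisfying Assumption \ref{ass:loss}, the following are equivalent.
\begin{enumerate}
\item There is a strategy.
\item The network can be stabilised by local passive controllers, one for each cluster with ports.
\end{enumerate}
Moreover, every strategy satisfies $c_j(V)\le c_0(V)$ for all $j$, and $\Gamma_*\le2\gamma(V)+4p\,c_0(V)$.
\end{theorem}

\begin{proof}
Call a real continuous function $\chi$ on the graph a \emph{cut-off} if it is constant on each cluster and Lipschitz continuous on each first order edge. It acts on $X$ and on $U$ by multiplication. Define $K_\chi\in\B(X)$ by $K_\chi x=\chi'P_1^e\H^ex^e$ on first order edges and $K_\chi x=0$ elsewhere. Note that $P_1^e\H^e$ is self-adjoint on $X^e$ with norm at most $\sigma$. Integration by parts and the definition of $d^v$ give, on $\fS$,
\[
 \Re\sp{\dot x}{\chi x}=\sum_v\chi(v)\big(\Re\sp{u^v}{y^v}-d^v\big)+\sum_e\Re\sp{\chi P_0^e\H^ex^e}{\H^ex^e}_{L_2}-\tfrac12\sp{K_\chi x}{x}.
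\]
Let $\chi_j$ be equal to $1$ on the $j$-th cluster, equal to $0$ on all other clusters, and affine on first order edges. Then $0\le\chi_j\le1$ and $\abs{\chi_j'}\le1$. By Assumption \ref{ass:loss}, the identity implies \eqref{eq:local} with $\kappa=\kappa_0+\sigma/2$. Lemma \ref{lem:local} gives $c_j(V)\le c_0(V)$, and the remaining claims follow from Theorem \ref{thm:main}.
\end{proof}

In particular, under Assumption \ref{ass:loss}, null controllability in the sense of Example \ref{exa:open} implies (2).

\section{Stability of Large Networks}\label{sec:large}

The bound in Theorem \ref{thm:network} grows with $p$, because in \eqref{eq:oracle} the disturbance is announced to every controller. Since energy travels between clusters with finite speed, it is enough to announce it to the nearby ones. We use a quadratic partition of unity, as in the IMS localisation for Schr\"odinger operators \cite{CFKS}.

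A \emph{placement} of the network in $\R^D$ is a continuous map $\iota$ from the graph to $\R^D$ which is constant on clusters and affine on first order edges, and whose coordinates change by at most $1$ along each edge. Let $n(L)$ be the largest number of clusters in a connected component of $\iota^{-1}(Q)$, where $Q$ runs through the open axis-parallel cubes of side length $2L$.

\begin{theorem}[Bound in terms of local data]\label{thm:large}
Consider a network of port-Hamiltonian type satisfying Assumption \ref{ass:loss}, with a placement in $\R^D$ and a strategy $V$. If $L>0$ and $L\ge\pi\sqrt D\,\sigma\gamma(V)$, then
\[
 \Gamma_*\le4\gamma(V)+16\,n(L)\,c_0(V).
\]
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(V)$. Let $\varphi(t)=\cos(\pi t/2)$ for $\abs{t}\le1$ and $\varphi(t)=0$ otherwise. Then $\sum_{l\in\Z}\varphi(t-l)^2=1$. For $t\notin\Z$ we also have $\sum_l\varphi(t-l)\varphi'(t-l)=0$ and $\sum_l\varphi'(t-l)^2=\pi^2/4$. Consider the functions $\prod_{i=1}^D\varphi(\iota_i/L-l_i)$, $l\in\Z^D$. Split each of them into its restrictions to the connected components of the set where it is positive, extended by zero. This gives finitely many cut-offs $\psi_m$, each of which is non-zero on at most $n(L)$ clusters, with
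\[
 \sum_m\psi_m^2=1,\qquad\sum_m\abs{\psi_m'}^2\le\frac{\pi^2D}{4L^2}\quad\text{a.e.}
\]
Hence $\sum_m\norm{\psi_mh}^2=\norm{h}^2$ for $h\in X$. By the Cauchy--Schwarz inequality and the choice of $L$, all $z_m\in X$ satisfy
\begin{equation}\label{eq:ims}
 \Big\Vert\sum_m\psi_mz_m\Big\Vert^2\le\sum_m\norm{z_m}^2,\qquad
 \Big\Vert\sum_mK_{\psi_m}z_m\Big\Vert^2\le\frac1{4\gamma^2}\sum_m\norm{z_m}^2 .
\end{equation}

Take the controllers of Lemma \ref{lem:construction} with all $c_j$ equal to some $c'>c_0(V)$, and fix $\lambda$ with $\Re\lambda>0$. For a cut-off $\psi$, the product rule and the linearity of the vertex relations show that
\[
 (x,\dot x,u,y)\in\fS\quad\Longrightarrow\quad(\psi x,\ \psi\dot x+K_\psi x,\ \psi u,\ \psi y)\in\fS .
\]
Let $\psi(j)$ be the value of $\psi$ on the $j$-th cluster. Given an assisted response to $g$, multiply the plant variables by $\psi$ and the variables of the $j$-th controller by $\psi(j)$. The result is an assisted response to $\psi g-K_\psi x$.

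For $h\in X$, apply this with $\psi=\psi_m$ to the response \eqref{eq:oracle} to $\psi_mh$, and sum over $m$. With $z_m=\widetilde V(\lambda)\psi_mh$ we obtain an assisted response to
\[
 g=h-\sum_mK_{\psi_m}z_m,\qquad\text{with}\qquad x=\sum_m\psi_mz_m,\quad a_j=\sum_m\psi_m(j)\,\psi_mh .
\]
By \eqref{eq:ims}, $\norm{g-h}\le\frac12\norm{h}$. So every $g\in X$ arises in this way, with $\norm{h}\le2\norm{g}$, and $\norm{x}\le\gamma\norm{h}\le2\gamma\norm{g}$. Moreover $\norm{a_j}^2\le\sum_{m:\,\psi_m(j)\ne0}\norm{\psi_mh}^2$, and therefore
\[
 \sum_jc_j\norm{a_j}^2\le c'n(L)\norm{h}^2\le4c'n(L)\norm{g}^2 .
\]
Lemma \ref{lem:removal} gives $\norm{R(\lambda)}\le4\gamma+16n(L)c'$. Apply Lemma \ref{lem:damping}, and let $\alpha\to0$ and $c'\to c_0(V)$.
\end{proof}

\begin{corollary}[Lattices and trees]\label{cor:lattice}
Consider a family of networks satisfying Assumption \ref{ass:loss}, with common bounds for $\kappa_0$ and $\sigma$. Assume that one of the following holds.
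\begin{enumerate}
\item For a fixed $D$, the clusters of each network can be put at distinct points of $\Z^D$ so that first order edges join points at distance at most $1$ in the maximum norm.
\item For a fixed $b\ge2$, the clusters of each network, joined by the first order edges, form a tree of degree at most $b$.
\end{enumerate}
If the networks have strategies with $\norm{V(t)}\le M\ee^{-\omega t}$ for common $M$ and $\omega$, then they have local passive controllers, one per cluster with ports, which satisfy \eqref{eq:decay} with a common $\Gamma$.
\end{corollary}

\begin{proof}
Let $L$ be a positive integer. In case (1) the given points define a placement with $n(L)\le(2L)^D$. In case (2) let $D=1$ and place each cluster at its distance from a root. The clusters in a component of $\iota^{-1}(Q)$ then form a subtree with at most $2L$ levels, so $n(L)\le b^{2L}$. In both cases choose $L\ge\pi\sqrt D\sigma M/\omega$ and apply Theorems \ref{thm:large} and \ref{thm:main}.
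\end{proof}

The constant $\Gamma$ depends on the densities only through $\sigma$ and $\kappa_0$. It does not depend on the orders of the edges inside the clusters or on the scaling of the ports.

\section{Applications}\label{sec:applications}

In this section $\K=\C$, and the second order edges carry the equation $\dot x=\ii x''$. Written for real and imaginary parts, this is the port-Hamiltonian form of the uniform Euler--Bernoulli beam. We first show that a second order edge cannot be treated like a first order edge in the definition of a cluster.

\begin{example}[Two ports joined by a second order edge]\label{exa:link}
The state $x=(\phi,w,z,\eta)\in L_2(0,1)^3\times\C$ consists of three such edges, which meet at $\z=0$, and the velocity $\eta$ of a unit mass at that vertex. We impose
\begin{gather*}
 w'(1)=0,\qquad z(1)=0,\qquad z(0)=\eta,\\
 w'(0)-w(0)=\phi(0)+\eta,\qquad\dot\eta=\ii z'(0)-\ii\phi'(0).
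\end{gather*}
There is one port at each end of the edge $\phi$:
\[
 u_1=\ii\big(w(0)-\phi'(0)\big),\quad y_1=\phi(0)+\eta,\qquad u_2=\ii\phi'(1),\quad y_2=\phi(1).
\]
From $\Re\sp{\ii\phi''}{\phi}=\Re[\ii\phi'\bar\phi]_0^1$, and the same identity for $w$ and $z$, we obtain $\Re\sp{\dot x}{x}=\Re(u_1\bar y_1+u_2\bar y_2)$. All vertices are lossless. The system in Remark \ref{rem:count} has seven equations and seven unknowns. So this is a network of port-Hamiltonian type with a single cluster.
\end{example}

\begin{proposition}\label{prop:link}
The network of Example \ref{exa:link} can be stabilised by one passive controller attached to both ports. It cannot be stabilised by two passive controllers attached to one port each.
\end{proposition}

\begin{proof}
A strategy is constructed in Lemma \ref{lem:appendix}, so the first claim follows from Theorem \ref{thm:network}.

For the second, let $k\to\infty$ through the positive solutions of $k\sin k=\cos k$. Put $C_k=\cos k(1-\z)$ and $S_k=\sin k(1-\z)$. Then $\cos^2k\to1$, and $\norm{C_k}^2$ and $\norm{S_k}^2$ tend to $\frac12$. Let $\lambda=-\ii k^2$ and $g=(0,C_k,\ii S_k,0)$, so that $\norm{g}=1$. Every element $(x,\lambda x-g,u,y)\in\fS$ satisfies
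\[
 w''+k^2w=\ii C_k,\qquad z''+k^2z=-S_k,\qquad\phi'(0)=z'(0)+k^2\eta .
\]
Multiply the first two equations by $C_k$ and $S_k$, respectively, and integrate by parts. Using $k\sin k=\cos k$ we find $-y_1\cos k=\ii\norm{C_k}^2$ and $(z'(0)+k^2\eta)\sin k=\norm{S_k}^2$. Thus
\begin{equation}\label{eq:forced}
 y_1=-\frac{\ii\norm{C_k}^2}{\cos k},\qquad\phi'(0)=z'(0)+k^2\eta=\frac{k\norm{S_k}^2}{\cos k}.
\end{equation}
Variation of constants gives $w=w(1)C_k+O(1/k)$ uniformly on $[0,1]$, so $\abs{w(0)}=O(1+\norm{x})$. Hence
\[
 \Re(u_1\bar y_1)=\frac{k\norm{C_k}^2\norm{S_k}^2}{\cos^2k}+O(1+\norm{x}).
\]
If two local passive controllers stabilised the network, then $\hat x=(\lambda-\hat A)^{-1}\Pi^*g$ would stay bounded, and so $\Re(u_1\bar y_1)\to+\infty$. But $\lambda$ is imaginary, so passivity of the first controller gives $\Re(u_1\bar y_1)\le0$.
\end{proof}

The next example shows that Assumption \ref{ass:loss} cannot be dropped, and that finite-dimensional controllers do not suffice.

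\begin{example}[An edge with a tip mass]\label{exa:mass}
For $r\ge0$ consider the network
\[
 \dot z=\ii z'',\quad z(1)=0,\quad z(0)=\eta,\qquad\dot\eta=\ii z'(0)+u,\qquad y=\eta+ru .
\]
Its dissipation is $r\abs{u}^2$. It has a strategy for every $r$. For $r>0$ no passive controller stabilises it. For $r=0$ some passive controller does, but no finite-dimensional one.
\end{example}

\begin{proof}
Conditions (S3) and (S4) are immediate, and (S2) follows as in Remark \ref{rem:count}. The components $(z,\eta)$ of a mild trajectory of Example \ref{exa:link} form a mild trajectory of the present system. So the compression of the strategy in Lemma \ref{lem:appendix} is a strategy. For $r=0$, Theorem \ref{thm:network} provides a stabilising passive controller.

Now take any stabilising passive controller. Let $k$ and $\lambda$ be as above, $g=(\ii S_k,0)$, and $\hat x=(\lambda-\hat A)^{-1}\Pi^*g$, which stays bounded. The computation leading to \eqref{eq:forced} gives $\abs{u}=k\norm{S_k}^2/\abs{\cos k}\to\infty$. On the other hand $0\ge\Re(u\bar y)=r\abs{u}^2-\Re\sp{g}{x}$. This is impossible for $r>0$.

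Let $r=0$. If $(0,\dot x_1,0,-u)\in\fS_1$, then the closed loop contains an element with zero state and $\dot\eta=u$. Since $\hat A$ is an operator, $u=0$. So in the closed loop $u$ is a linear function of $(\eta,x_1)$. If $X_1$ were finite-dimensional, $u$ would stay bounded.
\end{proof}

\begin{example}[A chain of mixed order]
Take $m$ copies $(z^j,\eta^j)$ of Example \ref{exa:mass} with $r=0$. Join consecutive masses by internally damped strings,
\[
 \dot q^j=\begin{bmatrix}0&1\\1&0\end{bmatrix}(q^j)'-q^j,\qquad q_1^j(0)=\eta^j,\quad q_1^j(1)=\eta^{j+1},\qquad j=1,\dots,m-1 .
\]
The masses obey $\dot\eta^j=\ii(z^j)'(0)+q_2^j(0)-q_2^{j-1}(1)+u_j$, where $q^0=q^m=0$, and $y_j=\eta^j$. Then there are passive controllers, one at each mass, which satisfy \eqref{eq:decay} with $\Gamma$ independent of $m$.
\end{example}

\begin{proof}
As before, this is a network of port-Hamiltonian type. Its vertices are lossless, we may take $\kappa_0=1$, and $\sigma\le1$. A strategy may cancel the forces of the strings by means of $u_j$, that is, $\fA$ imposes no condition on $\dot\eta^j$. So let each pair $(z^j,\eta^j)$ follow the strategy of Example \ref{exa:mass}, and let $q^j$ be the weak solution with the resulting continuous boundary velocities. This is a mild trajectory. D'Alembert's formula for $\ee^tq^j$ gives
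\[
 \norm{q^j(t+h)}\le\ee^{-h}\norm{q^j(t)}+C\max_{[t,t+h]}\big(\abs{\eta^j}+\abs{\eta^{j+1}}\big),\qquad0\le h\le1 .
\]
Iterating this and summing the squares over $j$, we obtain a strategy whose constants $M$ and $\omega$ do not depend on $m$. Now apply Corollary \ref{cor:lattice}(1) with $D=1$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

For the exponential stabilisation of a passive plant, an active centralised linear controller has only one advantage over local passive ones: it can move unbounded amounts of energy through a group of ports. Formula \eqref{eq:main} quantifies this. The power carried along a first order edge is, on average over the edge, bounded by a multiple of the energy stored in it. Under Assumption \ref{ass:loss}, controllers therefore never have to communicate across such an edge. Across a second order edge they may have to.

Several questions remain open. We do not know when the controllers can be chosen as finite networks of port-Hamiltonian type. We do not know whether Corollary \ref{cor:lattice} holds for all graphs of bounded degree. Our comparison is with linear strategies, and the proof does not apply to nonlinear feedback. Finally, \eqref{eq:main} determines the optimal gain, whereas \eqref{eq:decay} gives only a lower bound for the optimal decay rate.

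\section{Appendix: A Strategy for the Second Order Network}

We superpose exponential solutions whose exponents are shifted into the left half-plane. This device is known from Fredholm backstepping \cite{CL,GHXZ}.

\begin{lemma}\label{lem:appendix}
The network of Example \ref{exa:link} has a strategy.
\end{lemma}

\begin{proof}
For $k\in\C$ let $\Delta(k)=k\sin k-\cos k$ and
\begin{align*}
 g_1(k)&=\big(\Delta(k)\cos k\z,\ \cos k(1-\z),\ 0,\ 0\big),\\
 g_2(k)&=\big(\Delta(k)\sin k\z-\sin k\cos k\z,\ 0,\ \sin k(1-\z),\ \sin k\big).
\end{align*}
Substitution into the equations shows that $(g_i(k),\mu g_i(k))\in\fA$ for $\mu=-\ii k^2$ and $i=1,2$.

These vectors, taken only for $\Re\mu<0$, span a dense subspace of $X$. Indeed, let $(\phi,w,z,\eta)$ be orthogonal to them. By analyticity it is orthogonal to $g_1(k)$ and $g_2(k)$ for all $k\in\C$. At the zeros of $\Delta$, the functions $\cos k(1-\z)$ are the eigenfunctions of the Sturm--Liouville problem with boundary conditions $w'(0)=w(0)$, $w'(1)=0$. They are complete, so $w=0$. Then the cosine transform of $\bar\phi$ vanishes, so $\phi=0$. Finally $\int_0^1\sin k(1-\z)\,\bar z(\z)\dd\z+\bar\eta\sin k=0$ for all $k$. The Riemann--Lebesgue Lemma gives $\eta=0$, and then $z=0$.

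For $n\ge1$ and $l=1,2$ let
\[
 k_{n,l}=\sqrt{(n\pi)^2-\ii l}=n\pi-\frac{\ii l}{2n\pi}+O(n^{-3}).
\]
The corresponding exponent is $\mu=-\ii(n\pi)^2-l$. With $\theta_l=1+\ii l/2$ we have $(-1)^n\Delta(k_{n,l})=-\theta_l+O(n^{-2})$, and therefore, in $X$,
\begin{align*}
 (-1)^ng_1(k_{n,l})&=(-\theta_l\cos n\pi\z,\ \cos n\pi\z,\ 0,\ 0)+O(1/n),\qquad l=1,2,\\
 (-1)^ng_2(k_{n,1})&=(-\theta_1\sin n\pi\z,\ 0,\ -\sin n\pi\z,\ 0)+O(1/n).
\end{align*}
Consider the operator which maps the unit vectors of $\ell_2$ to these three sequences of vectors. Since $\theta_1\ne\theta_2$, the leading terms define a bounded operator whose range is closed and has codimension three. The remainders define a Hilbert--Schmidt operator. So the sum is bounded and has closed range of finite codimension.

By the density proved above, we can add finitely many vectors $g_i(k)$ with $\Re\mu<0$ to obtain a bounded surjection $\Theta:\ell_2\to X$. Let $\Theta^+$ be a bounded right inverse. Let $E(t)$ be the diagonal semigroup on $\ell_2$ whose entries are the corresponding $\ee^{\mu t}$. It is exponentially stable. Since $\fA$ is closed, every orbit of $V(t)=\Theta E(t)\Theta^+$ is a mild trajectory. Hence $V$ is a strategy.
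\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} K.~Ammari and M.~Tucsnak, Stabilization of second order evolution equations by a class of unbounded feedbacks, \emph{ESAIM Control Optim. Calc. Var.} 6 (2001), 361--386.

\bibitem{Au} B.~Augner, Well-posedness and stability for interconnection structures of port-Hamiltonian type, arXiv:1810.00700.

\bibitem{AJ} B.~Augner and B.~Jacob, Stability and stabilization of infinite-dimensional linear port-Hamiltonian systems, \emph{Evol. Equ. Control Theory} 3 (2014), 207--229.

\bibitem{BPD} B.~Bamieh, F.~Paganini and M.~A.~Dahleh, Distributed control of spatially invariant systems, \emph{IEEE Trans. Automat. Control} 47 (2002), 1091--1107.

\bibitem{CM} F.~Conrad and \"O.~Morg\"ul, On the stabilization of a flexible beam with a tip mass, \emph{SIAM J. Control Optim.} 36 (1998), 1962--1986.

\bibitem{CL} J.-M.~Coron and Q.~L\"u, Local rapid stabilization for a Korteweg--de Vries equation with a Neumann boundary control on the right, \emph{J. Math. Pures Appl.} 102 (2014), 1080--1120.

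\bibitem{CW} R.~F.~Curtain and G.~Weiss, Exponential stabilization of well-posed systems by colocated feedback, \emph{SIAM J. Control Optim.} 45 (2006), 273--297.

\bibitem{CFKS} H.~L.~Cycon, R.~G.~Froese, W.~Kirsch and B.~Simon, \emph{Schr\"odinger Operators}, Springer, 1987.

\bibitem{DS} V.~Duindam and S.~Stramigioli, Port-based asymptotic curve tracking for mechanical systems, \emph{Eur. J. Control} 10 (2004), 411--420.

\bibitem{EN} K.-J.~Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.

\bibitem{FP} M.~Fkirine and L.~Paunonen, Dynamic stabilisation of boundary control systems, arXiv:2605.28189.

\bibitem{GHXZ} L.~Gagnon, A.~Hayat, S.~Xiang and C.~Zhang, Fredholm backstepping for critical operators and application to rapid stabilization for the linearized water waves, arXiv:2202.08321.

\bibitem{Ha} A.~Haraux, Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps, \emph{Portugal. Math.} 46 (1989), 245--258.

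\bibitem{KZSB} M.~Kurula, H.~Zwart, A.~van der Schaft and J.~Behrndt, Dirac structures and their composition on Hilbert spaces, \emph{J. Math. Anal. Appl.} 372 (2010), 402--422.

\bibitem{Le} R.~B.~Leech, Factorization of analytic functions and operator inequalities, \emph{Integral Equations Operator Theory} 78 (2014), 71--73.

\bibitem{LZM} Y.~Le~Gorrec, H.~Zwart and B.~Maschke, Dirac structures and boundary control systems associated with skew-symmetric differential operators, \emph{SIAM J. Control Optim.} 44 (2005), 1864--1892.

\bibitem{MA} M.~Mileti\'c and A.~Arnold, A piezoelectric Euler--Bernoulli beam with dynamic boundary control: stability and dissipative FEM, \emph{Acta Appl. Math.} 138 (2015), 241--277.

\bibitem{OSMM} R.~Ortega, A.~van der Schaft, I.~Mareels and B.~Maschke, Putting energy back in control, \emph{IEEE Control Systems Magazine} 21 (2001), no.~2, 18--33.

\bibitem{Pa} L.~Paunonen, Stability and robust regulation of passive linear systems, \emph{SIAM J. Control Optim.} 57 (2019), 3827--3856.

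\bibitem{Ph} R.~S.~Phillips, Dissipative operators and hyperbolic systems of partial differential equations, \emph{Trans. Amer. Math. Soc.} 90 (1959), 193--254.

\bibitem{TW} S.~Trostorff and M.~Waurick, Characterisation for exponential stability of port-Hamiltonian systems, arXiv:2201.10367.

\bibitem{VZLM} J.~A.~Villegas, H.~Zwart, Y.~Le~Gorrec and B.~Maschke, Exponential stability of a class of boundary control systems, \emph{IEEE Trans. Automat. Control} 54 (2009), 142--147.

\bibitem{WD} S.-H.~Wang and E.~J.~Davison, On the stabilization of decentralized control systems, \emph{IEEE Trans. Automat. Control} 18 (1973), 473--478.

\bibitem{Wei} D.~Wei, Diffusion and mixing in fluid flow via the resolvent estimate, \emph{Sci. China Math.} 64 (2021), 507--518.

\bibitem{Wi} J.~C.~Willems, Dissipative dynamical systems. Part I: General theory, \emph{Arch. Rational Mech. Anal.} 45 (1972), 321--351.

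\end{thebibliography}

\end{document}
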